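# A SHARP DIMENSION THRESHOLD FOR THE PUSHFORWARD DENSITY OF REDUNDANT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density-based Koopman bounds are finite only when the network maps the data to a bounded density. We determine when this holds for redundant networks, whose hidden layers are wider than their input. Consider a tanh network from $\mathbb R^d$ to $\mathbb R^r$, $r\le d$, of any depth, with hidden widths at least $2d$ and Gaussian input. Its output density is bounded for almost all weights if and only if $d-r>\sqrt{d/2}$. When this inequality fails, no tail condition helps. The main step is a projection theorem: under the same inequality, almost every linear readout of any analytic immersed feature map has a locally bounded density. The classical Fourier argument for projections requires $r<d/2$. Our proof shows that non-rational isolated complete intersection singularities of dimension $c$ have codimension at least $2c^2$ among all germs.

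## 1 INTRODUCTION

Norm-based generalization bounds measure a network through its weight matrices (Bartlett et al., 2017; Golowich et al., 2018). Koopman-based bounds measure it through the composition operator $v\mapsto v\circ f_\theta$ (Hashimoto et al., 2024; 2026). When the input carries the data distribution $\mu$, the basic inequality is

$$\int |v(f_\theta(x))|^2\,d\mu(x)\le M(\theta)\,\|v\|_2^2,\qquad M(\theta):=\operatorname*{ess\,sup}_y\,p_\theta(y),$$

where $p_\theta$ is the density of the output. The constant $M(\theta)$ is optimal, so the approach applies exactly when $M(\theta)$ is finite.

Anonymous (2027) showed that light input tails keep $M(\theta)$ finite despite saturation, for invertible tanh networks and for a single dimension-reducing layer. That work leaves general redundant networks open, and these present a new obstacle. A network that widens and then narrows has *critical points*, where its Jacobian loses rank. They lie in the bulk of the data, where the input density does not decay. This leads to the question: *When does a redundant network have a bounded output density?*

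The answer depends only on the number of dimensions that the network discards. For tanh networks from $\mathbb R^d$ to $\mathbb R^r$ with hidden widths at least $2d$ and Gaussian input, we prove

$$M(\theta)<\infty\ \text{ for almost every }\theta\quad\Longleftrightarrow\quad d-r>\sqrt{d/2}.$$

Depth plays no role, and neither does additional width. With $784$ inputs, almost every network with $764$ outputs has a bounded density, while an open set of networks with $765$ outputs does not.

For compactly supported data, the positive half needs very little from the network. The hidden layers may be any fixed real-analytic immersion, with any activation and any trained weights. Only the last linear layer has to be generic. The difficulty is that generic maps in high dimension have continuous families of inequivalent singularities, with no classification available. We handle all of them together by counting power series solutions of the equation $f_\theta(x)=y$. Appendix A compares our results with earlier work.

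## 2 PROBLEM SETUP

**Redundant networks.** For $L\ge1$, let $z_0=x\in\mathbb R^d$ and

$$z_l=\tanh(W_lz_{l-1}+b_l)\in\mathbb R^{d_l}\quad(1\le l\le L),\qquad f_\theta(x)=Az_L+b\in\mathbb R^r .$$

The parameter $\theta$ collects all weights and biases. Throughout, $1\le r\le d$, and

$$c:=d-r$$

is the number of discarded dimensions. We write $\lambda$ for Lebesgue measure, and "almost every" refers to $\lambda$. A map is an *immersion* if its derivative is injective at every point.

**Pushforward density.** The input has law $\mu$ with density $p_X$. We let $M(\theta)$ be the essential supremum of the density of $f_{\theta\#}\mu$, with $M(\theta)=\infty$ if there is no density. A measure on $\mathbb R^r$ has a bounded density exactly when it gives every ball of radius $\delta$ mass at most $C\delta^r$.

**Non-concentrating maps.** A continuous map $f$ is *non-concentrating* if $f_\#(\lambda|_K)$ has a bounded density for every compact $K$ in its domain. This property is local and is preserved under composition. It separates the effect of critical points (Sections 3 and 4) from the effect of tails (Section 5).

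## 3 VOLUME COMPETITION AT CRITICAL POINTS

Section 3.1 identifies the singularity that makes the density unbounded. Section 3.2 states that no other singularity does so in lower dimension.

### 3.1 THE QUADRATIC OBSTRUCTION

We begin with a heuristic. Suppose that $Df$ has rank $r-k$ at a point. After removing the regular directions, $f$ consists of $k$ functions of $c+k$ variables, all vanishing to second order. The inputs at distance $\rho$ have volume $\rho^{c+k}$, and they are mapped into a region of volume $\rho^{2k}$. Each dyadic scale therefore contributes about $\rho^{c-k}$ to the density, and the sum diverges once $k\ge c$.

Losing rank $c$ imposes $2c^2$ conditions on an $r\times d$ matrix. The input supplies $d$ variables with which to meet them, so the divergence should be robust when $d\ge2c^2$.

**Theorem 3.1 (Robust concentration).** *Let $d\ge2c^2$, let all hidden widths be at least $2d$, and let $B\subset\mathbb R^d$ be a ball. There is a nonempty open set of parameters on which $M(\theta)=\infty$ for every input density that is bounded away from zero on $B$.* (Appendix B)

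The theorem includes the square case $r=d$. It applies to Gaussian and to compactly supported inputs alike.

### 3.2 THE PROJECTION THEOREM

The heuristic assumes that the quadratic terms are nondegenerate. A critical point with $k<c$ can still concentrate mass if they are degenerate, and generic maps in high dimension have many degenerate critical points. Our main result says that none of them matters.

**Theorem 3.2 (Generic readouts do not concentrate).** *Let $\Omega\subset\mathbb R^d$ be open and let $\Phi:\Omega\to\mathbb R^w$ be a real-analytic immersion. If $d<2c^2$, then $A\Phi$ is non-concentrating for almost every $A\in\mathbb R^{r\times w}$.*

No assumption is made on the width $w$ or on the curvature of the features. By Theorem 3.1 with one hidden layer, the conclusion fails for some $\Phi$ whenever $d\ge2c^2$.

Theorem 3.2 also covers data on an analytic submanifold of the input space, by composing $\Phi$ with charts. In that case $d$ is the intrinsic dimension of the data.

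## 4 THE CODIMENSION OF CONCENTRATING SINGULARITIES

This section proves Theorem 3.2 from three statements. We give an algebraic test for bounded density (Section 4.1) and count the germs that fail it (Section 4.2). We then show that varying the last layer suffices to avoid them (Section 4.3).

### 4.1 FROM POWER SERIES SOLUTIONS TO DENSITY BOUNDS

For $\ell\ge1$ let $R_\ell=\mathbb C[\tau]/(\tau^\ell)$. For a germ $f:(\mathbb C^d,0)\to(\mathbb C^r,0)$, define the algebraic set

$$J_\ell(f)=\{\gamma\in(\tau R_\ell)^d:\ f(\gamma)=0\}.$$

It depends only on the class of $f$ in $\mathcal V_\ell=(\mathfrak m/\mathfrak m^\ell)^r$, where $\mathfrak m$ is the ideal of functions vanishing at $0$. For a submersion it has dimension $c(\ell-1)$. The germs with too many solutions form the set

$$Z_\ell=\{f\in\mathcal V_\ell:\ \dim J_\ell(f)\ge c\ell\}.$$

This set is algebraic and is invariant under changes of coordinates. We say that $f$ has *at most an isolated singularity* if $Df$ has rank $r$ at all nonzero complex solutions of $f=0$ near $0$.

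**Proposition 4.1 (Algebraic test).** *Let $c\ge2$, and let $f:(\mathbb R^d,0)\to(\mathbb R^r,0)$ be a real-analytic germ with at most an isolated singularity. If $f$ lies in no $Z_\ell$, then $f$ is non-concentrating near $0$.* (Appendix C)

This proposition combines known results. By a theorem of Mustață (2001), the hypothesis says that the singularity is *rational*. By a theorem of Reiser (2018), flat polynomial maps whose fibers have rational singularities do not concentrate.

### 4.2 THE CODIMENSION BOUND

**Theorem 4.2 (Codimension of concentration).** *For all $c\ge1$ and $\ell\ge2$, the set $Z_\ell$ has codimension at least $2c^2$ in $\mathcal V_\ell$.* (Appendix D)

The set $Z_2$ consists of the germs whose derivative has rank at most $r-c$, so equality holds for $\ell=2$ when $r\ge c$. Thus no degeneration of higher-order terms requires fewer conditions than the loss of rank in Section 3.1.

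The proof is a moment argument. At rank $r-k$, we count systems of equations together with $3c-1$ of their solutions. This shows that membership in $Z_\ell$ requires $(3c-1)(c-k)$ conditions beyond the $k(c+k)$ conditions on the linear part. For $1\le k<c$,

$$k(c+k)+(3c-1)(c-k)\ \ge\ k(c+k)+(2c+k)(c-k)=2c^2. \tag{1}$$

### 4.3 THE LAST LAYER SUFFICES

Theorem 4.2 concerns arbitrary Taylor coefficients of arbitrary order, whereas a readout has only $rw$ parameters. The link between the two is a substitution property. If a family of germs lies in $Z_\ell$, then near a generic parameter it stays in $Z_\ell$ when the parameters are replaced by functions of the input. Linear perturbations therefore generate perturbations of every order.

**Proposition 4.3 (Generic readouts pass the test).** *Under the assumptions of Theorem 3.2, almost every $A$ has the following property. For every $x\in\Omega$, the germ $h\mapsto A(\Phi(x+h)-\Phi(x))$ has at most an isolated singularity and lies in no $Z_\ell$.* (Appendix E)

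*Proof of Theorem 3.2.* Since $c+1\le d<2c^2$, we have $c\ge2$. Propositions 4.3 and 4.1 show that, for almost every $A$, the map $A\Phi$ is non-concentrating near every point. A compact set is covered by finitely many such neighborhoods. ∎

## 5 DEEP NETWORKS WITH UNBOUNDED INPUTS

For unbounded inputs, saturation interacts with the critical points, and the local density bounds deteriorate at infinity. They do so at most exponentially.

**Theorem 5.1 (Exponential tails suffice).** *Fix a tanh architecture for which $f_\theta$ is non-concentrating for almost every $\theta$, and a bounded box $\Theta$ of parameters. There are $\kappa,\eta,C>0$ with the following property. For every $T\ge1$ and all $\theta\in\Theta$ outside a set of measure at most $CT^{-\eta}$, every input density satisfies*

$$M(\theta)\le T\,\sup_x e^{\kappa|x|}p_X(x).$$

(Appendix F)

We call $p_X$ *light-tailed* if the supremum on the right is finite for every $\kappa$. Examples are nondegenerate Gaussians, their finite mixtures, and densities bounded by $Ce^{-a|x|^s}$ with $a>0$ and $s>1$.

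**Theorem 5.2 (Sharp threshold).** *Consider tanh networks of any depth $L\ge1$ with hidden widths at least $2d$. Let $p_X$ be light-tailed and bounded away from zero on some ball. Then $M(\theta)<\infty$ for almost every $\theta$ if and only if $d<2(d-r)^2$.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, we first show that $x\mapsto z_L(x)$ is an immersion for almost all hidden weights.

Suppose that $z_{l-1}$ is an immersion. The triples $(x,v,W_l)$ with $|v|=1$ and $W_l\,Dz_{l-1}(x)v=0$ form a manifold of dimension $d_ld_{l-1}+2d-1-d_l$, where $d_0=d$. This is less than $d_ld_{l-1}$, so almost no $W_l$ occurs in such a triple. Since $\tanh'>0$, the map $z_l$ is then an immersion.

Theorem 3.2 and Fubini's theorem now show that $f_\theta$ is non-concentrating for almost every $\theta$. Apply Theorem 5.1 with $T\to\infty$ on a sequence of boxes that exhausts the parameter space. ∎

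The proof of sufficiency also allows any hidden layer with $d_l\ge d_{l-1}$, because almost every such $W_l$ is injective. It further allows stacks of such networks and of dimension-reducing affine-tanh layers, because compositions of non-concentrating maps are non-concentrating.

**Corollary 5.3 (Complexity bounds for trained encoders).** *In the setting of Theorem 5.2, let $d<2(d-r)^2$. Draw the initial parameter from a density and run minibatch gradient descent on a fixed training set, with a loss that is analytic in $\theta$. For all but finitely many step sizes, almost surely every iterate has $M(\theta)<\infty$.*

*Consequently, for a kernel $k$ with $D_k=\int k(y,y)\,dy<\infty$, the readouts of the frozen encoder satisfy*

$$\mathfrak R_n\big(\{v\circ f_\theta:\|v\|_{\mathcal H_k}\le B\}\big)\le B\sqrt{M(\theta)D_k/n}$$

*with a finite constant, on a fresh sample of size $n$.*

*Proof.* There are finitely many minibatches. For all but finitely many step sizes, the Jacobian determinant of each update map is nonzero at $\theta=0$. By analyticity it is then nonzero almost everywhere, so preimages of null sets are null. The iterates therefore avoid the exceptional set of Theorem 5.2 almost surely.

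The last claim is Proposition 4.1 of Anonymous (2027). It follows from $\mathfrak R_n\le B\sqrt{\mathbb E\,k(f_\theta(X),f_\theta(X))/n}$. ∎

## 6 CONCLUSION AND LIMITATIONS

Saturation and critical points are regularized by different mechanisms. Light tails control saturation. Critical points are controlled by integrating out discarded dimensions, and more than $\sqrt{d/2}$ such dimensions are both necessary and sufficient for almost all weights. This determines when density-based Koopman bounds apply to wide tanh networks.

Several limitations remain. The constants in Theorem 5.1 are not explicit, so we establish that $M(\theta)$ is finite without giving its size or an algorithm for computing it. The bound is not uniform over all weights, as the choice $A=0$ shows. When $d\ge2c^2$, we obtain an open set of concentrating networks but do not estimate its probability under a given initialization. Finally, the proof uses analyticity and does not cover ReLU.

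## REFERENCES

Avraham Aizenbud and Nir Avni. Representation growth and rational singularities of the moduli space of local systems. *Inventiones Mathematicae*, 204, 2016.

Anonymous. Data-dependent complexity bounds for saturating networks via the pushforward density. Under review at ICLR, 2027.

Peter L. Bartlett, Dylan J. Foster, and Matus Telgarsky. Spectrally-normalized margin bounds for neural networks. In *NIPS*, 2017.

Simeon M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 23, 1973.

Tijs Buggenhout, Mathias Stout, and Lisa Vandebrouck. Approximating parametric suprema for constructible and power-constructible functions. arXiv:2602.23126, 2026.

Raf Cluckers and Daniel J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156, 2011.

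Raf Cluckers and Daniel J. Miller. Lebesgue classes and preparation of real constructible functions. *Journal of Functional Analysis*, 264, 2013. arXiv:1209.3439.

Georges Comte, Jean-Marie Lion, and Jean-Philippe Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 2000.

Renée Elkik. Singularités rationnelles et déformations. *Inventiones Mathematicae*, 47, 1978.

Itay Glazer, Yotam I. Hendel, and Sasha Sodin. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.

Noah Golowich, Alexander Rakhlin, and Ohad Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

Yuka Hashimoto, Sho Sonoda, Isao Ishikawa, Atsushi Nitanda, and Taiji Suzuki. Koopman-based generalization bound: New aspect for full-rank weights. In *ICLR*, 2024.

Yuka Hashimoto, Sho Sonoda, Isao Ishikawa, and Masahiro Ikeda. Why high-rank neural networks generalize?: An algebraic framework with RKHSs. In *ICLR*, 2026.

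Jean Martinet. *Singularities of Smooth Functions and Maps*. Cambridge University Press, 1982.

John N. Mather. Stability of $C^\infty$ mappings, III: Finitely determined map-germs. *Publications Mathématiques de l'IHÉS*, 35, 1968.

John N. Mather. Generic projections. *Annals of Mathematics*, 98, 1973.

Pertti Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

Mircea Mustață. Jet schemes of locally complete intersection canonical singularities. *Inventiones Mathematicae*, 145, 2001.

Yuval Peres and Wilhelm Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102, 2000.

Andrew Reiser. Pushforwards of measures on real varieties under maps with rational singularities. arXiv:1807.00079, 2018.

Léon Van Hove. The occurrence of singularities in the elastic frequency distribution of a crystal. *Physical Review*, 89, 1953.

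C. T. C. Wall. Finite determinacy of smooth map-germs. *Bulletin of the London Mathematical Society*, 13, 1981.

## A RELATED WORK AND COMPARISON WITH EXISTING CRITERIA

Table 1: Conditions for a bounded pushforward density.

| Source | Maps | Condition |
|---|---|---|
| Anonymous (2027) | Invertible tanh networks; one rectangular layer | Light tails |
| Van Hove (1953) | Morse functions ($r=1$) | $d\ge3$ |
| Peres & Schlag (2000); Mattila (2015) | Almost every projection of a $d$-dimensional measure | $r<d/2$ |
| Aizenbud & Avni (2016); Reiser (2018) | A given flat polynomial map | Fibers with rational singularities |
| This paper | Almost every projection of an analytic manifold; almost every wide tanh network | $r<d-\sqrt{d/2}$, sharp |

**Koopman bounds.** Hashimoto et al. (2026) treat layers of varying width one at a time, using weighted Koopman operators and correction factors that depend on the later layers. Anonymous (2027) identifies $M(\theta)$ as the squared norm of the whole operator with respect to the data measure. The coarea formula in that work expresses $p_\theta$ as a fiber integral, and boundedness is proved for maps without critical points. Theorem 5.1 extends the sufficiency of exponential tails, shown there for one neuron, to networks with critical points.

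**Projections.** The Fourier method applies to fractal measures and uses only their dimension. Mather (1973) proved that generic projections of a smooth manifold are transverse to *modular* submanifolds of jet space, whose tangent spaces carry a module structure. The last step of Appendix E is his argument. Our substitution step supplies the module structure for $Z_\ell$.

**Singularities and integrability.** The connection between rational singularities and bounded densities is due to Aizenbud & Avni (2016) over $p$-adic fields and to Reiser (2018) over the reals. Glazer et al. (2022) study the integrability exponents of a given map. These works do not determine the dimensions in which a generic map passes the test, and to our knowledge Theorems 3.2 and 4.2 are new. Degeneration to combinatorial models, as in Lemma D.2, is also used by Aizenbud & Avni (2016). Lemma D.3 is an algebraic counterpart of the moment method for local times (Berman, 1973).

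## B PROOF OF THEOREM 3.1

Translating the input, we may assume that $B$ is centered at $0$.

**Step 1: a quadratic model.** Let $c\ge1$ and write $x=(u,z)\in\mathbb R^{2c}\times\mathbb R^{d-2c}$. Since $d-2c\ge2c^2-2c$, we can label distinct coordinates of $z$ as $z_{ij}$, for $1\le i\le c$ and $j\in\{1,\dots,2c\}\setminus\{2i-1,2i\}$. Put $F(u,z)=(g(u,z),z)\in\mathbb R^r$, where

$$g_i(u,z)=u_{2i-1}^2-u_{2i}^2+\sum_{j\ne2i-1,2i}\big[(u_j+z_{ij})^2-u_j^2\big].$$

Row $i$ of $D_ug$ has the entries $2u_{2i-1}$, $-2u_{2i}$ and $2z_{ij}$. Hence $(u,z)\mapsto D_ug$ is a linear surjection onto $\mathbb R^{c\times2c}$. Moreover, $Q(u)=g(u,0)$ has a regular zero at $(1,\dots,1)$.

**Step 2: nearby maps concentrate.** Let $f$ be sufficiently close to $F$ in $C^3(B)$. After a change of coordinates close to the identity, $f=(\tilde g(u,z),z)$ on a smaller ball, with $\tilde g$ close to $g$ in $C^3$. By surjectivity, $D_u\tilde g$ vanishes at some point $(u_0,z_0)$ near $0$. Therefore

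$$G(v):=\tilde g(u_0+v,z_0)-\tilde g(u_0,z_0)=\tilde Q(v)+O(|v|^3),$$

where the quadratic map $\tilde Q$ is close to $Q$ and so has a regular zero $v_*\ne0$.

Let $B'$ be the ball about $v_*$ of radius $|v_*|/4$. As $\rho\to0$, the maps $\rho^{-2}G(\rho\,\cdot)$ converge to $\tilde Q$ in $C^1(B')$. By the implicit function theorem, there is $a>0$ such that

$$\lambda\{v\in B':|\rho^{-2}G(\rho v)|<\varepsilon\}\ge a\varepsilon^c\qquad(0<\rho,\varepsilon\le a).$$

For $\sqrt{\delta/a}\le\rho\le a$, it follows that

$$\lambda\{v\in\rho B':|G(v)|<\delta\}\ge a\rho^{2c}(\delta/\rho^2)^c=a\delta^c.$$

The sets $\rho B'$ with dyadic $\rho$ are disjoint, and the number of admissible dyadic $\rho$ is of order $\log(1/\delta)$. Moving $z$ within distance $\delta$ of $z_0$ changes $f$ by $O(\delta)$. Hence, for small $\delta$,

$$\lambda\{x\in B:|f(x)-f(u_0,z_0)|<C\delta\}\ge a'\delta^{r}\log(1/\delta),$$

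which rules out a bounded density.

For $c=0$, use $F(u,z)=(u^2,z)$ with $u\in\mathbb R$. A critical point again persists under perturbation, and the corresponding volume is at least $a'\delta^{r-1/2}$.

**Step 3: realization by a network.** As $\varepsilon\to0$,

$$\frac{\tanh(\varepsilon t)}{\varepsilon}\to t,\qquad \frac{2\,[\tanh(1+\varepsilon t)-\tanh 1-\varepsilon t\tanh'(1)]}{\varepsilon^2\tanh''(1)}\to t^2$$

in $C^3$ on bounded sets. By the first limit, the first $L-1$ layers can carry the input with $d$ neurons each.

The map $F$ is a linear combination of the $d$ coordinates and of $\max\{2c^2,1\}\le d$ squares of linear forms. In the last hidden layer, use one neuron for each square. Use $d$ further neurons, at a much smaller scale, for all the linear terms.

Thus $f_\theta$ can be made arbitrarily close to $F$ in $C^3(B)$. Since $\theta\mapsto f_\theta\in C^3(B)$ is continuous, Step 2 applies on a nonempty open set of parameters. ∎

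## C PROOF OF PROPOSITION 4.1

We use the following results.

1. **Determinacy and versality** (Mather, 1968; Wall, 1981; Martinet, 1982). Let $f$ be a real-analytic germ with at most an isolated singularity. There is a real polynomial map $G(x,u)$ such that, near $(x,y)=(0,0)$,
$$f(x)-y=E(x,y)\,G(\varphi(x,y),u(y)). \tag{2}$$
Here $E$, $\varphi$ and $u$ are analytic, $E$ is an invertible matrix, $\varphi(\cdot,y)$ is a local diffeomorphism, $\varphi(0,0)=0$ and $u(0)=0$. One takes for $G$ a contact-versal unfolding of a Taylor polynomial of $f$ of sufficiently high order.
2. **Jet criterion** (Mustață, 2001). An integral complex local complete intersection $X$ has rational singularities if and only if $X(R_\ell)$ is irreducible for every $\ell$.
3. **Openness** (Elkik, 1978). For a morphism of smooth complex varieties, the set of points at which it is flat and its fiber has a rational singularity is Zariski open.
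4. **Continuity of densities** (Reiser, 2018, Theorem 1.11). Consider a flat morphism of smooth irreducible real varieties whose geometric fibers are reduced with rational singularities. It maps compactly supported measures with continuous density to measures with continuous density.

Put $g=G(\cdot,0)$. By (2) with $y=0$, the germ $g$ has at most an isolated singularity and $J_\ell(g)\cong J_\ell(f)$. Choose a connected Zariski neighborhood $X$ of $0$ in $\{g=0\}$ on which $Dg$ has full rank away from $0$. It is a local complete intersection of dimension $c\ge2$. It is therefore normal by Serre's criterion, and hence integral.

The set $X(R_\ell)$ is defined by $r\ell$ equations in an open subset of $\mathbb C^{d\ell}$, so each of its components has dimension at least $c\ell$. Its part over $X\setminus\{0\}$ is an affine bundle, which is irreducible. The remaining part is $J_\ell(g)$, which is too small to contain a component. By result 2, $X$ has rational singularities.

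The map $\mathbf G(x,u)=(G(x,u),u)$ is flat at $0$, because its fiber there has dimension $c$. By results 3 and 4, applied with a cutoff function, $\mathbf G$ maps Lebesgue measure on a small product of open balls $B_1\times B_2$ to a bounded density. Hence, for each $\delta>0$,

$$\lambda\{x\in B_1:|G(x,u)|<\delta\}\le C\delta^r$$

for almost every $u\in B_2$, with $C$ independent of $\delta$. The left side is lower semicontinuous in $u$ by Fatou's lemma, so the bound holds for every $u\in B_2$.

By (2), we obtain $\lambda\{x\in B_0:|f(x)-y|<\delta\}\le C'\delta^r$ for a small ball $B_0$, all $y$ near $0$ and all $\delta>0$. Shrinking $B_0$ gives the claim. ∎

## D PROOF OF THEOREM 4.2

All dimensions in Appendices D and E are complex, and the empty set has infinite codimension. We use two standard facts.

**Cones.** If an algebraic set is invariant under a scaling with positive weights, each of its components contains the origin. In an algebraic family of such sets, the dimension is therefore upper semicontinuous. Applied to the scaling $\tau\mapsto\zeta\tau$ of $J_\ell(f)$, this shows that $Z_\ell$ is algebraic.

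**Constant rank.** Given a holomorphic map on a complex analytic set, the set is a countable union of complex manifolds on each of which the map has constant rank.

### D.1 THREE LEMMAS

Let $R=R_\nu$. An $R$-valued holomorphic function $\phi$ on an open set $U\subset\mathbb C^e$ extends to the points $\alpha=a+\alpha'$, with $a\in U$ and $\alpha'\in(\tau R)^e$, by the finite Taylor sum

$$\phi(\alpha)=\sum_{I}\partial^I\phi(a)\,\alpha'^I/I!.$$

This extension respects sums and products.

**Lemma D.1 (Substitution).** *Let $Y$ be $R^m$ or $(\tau R)^m$. Let $H_a$ be a system of polynomials on $Y$ whose coefficients are $R$-valued holomorphic functions of $a\in U$. Suppose that the zero set of every $H_a$ has dimension at least $t$. Then there is $a_0\in U$ such that the zero set of $H_\alpha$ has dimension at least $t$ for all $\alpha\in R^e$ near $a_0$.*

*Proof.* Decompose $\{(a,y):H_a(y)=0\}$ into countably many manifolds on which the projection to $U$ has constant rank. The pieces on which it is not a submersion have null image. Considering a point outside these images, we find a submersive piece whose fibers have dimension at least $t$.

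We thus obtain a holomorphic map $y(a,\beta)\in Y$, defined near some $(a_0,0)\in U\times\mathbb C^t$, which is an immersion in $\beta$ and satisfies $H_a(y(a,\beta))=0$. Extending in the variable $a$ gives $y(\alpha,\beta)\in Y$ and $H_\alpha(y(\alpha,\beta))=0$. By continuity, $y(\alpha,\cdot)$ is still an immersion at $0$ when $\alpha$ is near $a_0$. ∎

For the next two lemmas, fix $1\le k<c$ and put

$$N=c+k,\qquad\Delta=c-k,\qquad q=3c-1.$$

**Lemma D.2 (Large spaces of quadrics).** *Let $K$ be an $R_j$-module of quadratic forms on $R_j^N$. Suppose that its reduction modulo $\tau$ has codimension less than $q$ among complex quadratic forms. Then the common zero set of $K$ has codimension at least $kj$.*

*Proof.* Choose elements of $K$ whose reductions form a basis of the reduction of $K$, and discard the other equations. Replacing $\tau$ by $\zeta\tau$ in the coefficients gives an isomorphic zero set for $\zeta\neq0$. These zero sets are cones, so it suffices to treat the limit $\zeta=0$, where the coefficients are constant. Rescaling the variables with generic weights and passing to the limit in the same way, we may assume that the forms are monomials. Fewer than $q$ quadratic monomials are then absent.

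Stratify $R_j^N$ by the orders $o_i\in\{0,\dots,j\}$ of the coordinates, where $0\in R_j$ has order $j$. A stratum has codimension $\sum_io_i$, and $x_ax_b$ vanishes on it exactly when $o_a+o_b\ge j$.

Suppose that some stratum of the zero set has $\sum_io_i<kj$, and relabel so that $o_1\le\dots\le o_N$. The $k$ pairs

$$(a,b)=(a,\,2c+1-a),\qquad \Delta+1\le a\le c,$$

are disjoint, so one of them has $o_a+o_b<j$. Every monomial $x_ix_{i'}$ with $i\le a$ and $i'\le b$ must then be absent. The number of these monomials is

$$ab-\binom a2=\frac{a(4c+3-3a)}2 .$$

This expression is concave in $a\in[2,c]$, with endpoint values $4c-3$ and $c(c+3)/2$. Both are at least $3c-1=q$ for $c\ge2$, which is a contradiction. ∎

Let $P$ be the free $R$-module of polynomials of degree at most two on $R^{N-1}$. We say that a system of $k$ polynomials on $R^{N-1}$ has *excess at least $t$* if its zero set has codimension at most $k\nu-t$.

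**Lemma D.3 (Moment bound).** *Let $H$ be any system of $k$ polynomials on $R^{N-1}$. The set $\mathcal G$ of all $G\in P^k$ for which $H+G$ has excess at least $t$ has codimension at least $qt$.*

*Proof.* Consider

$$\mathcal I=\{(G,y_1,\dots,y_q):\ (H+G)(y_i)=0\text{ for all }i\}.$$

Given the points $y_i$, let $K_i\subset P$ be the module of polynomials vanishing at $y_1,\dots,y_i$. Define $\nu_i\in\{0,\dots,\nu\}$ by $\{Q(y_i):Q\in K_{i-1}\}=\tau^{\nu_i}R$. Then $K_q$ has codimension $\sum_i(\nu-\nu_i)$ in $P$. The admissible $G$, if there are any, thus form an affine space of codimension $k\sum_i(\nu-\nu_i)$.

The module $K_{i-1}$ is the kernel of a map $P\to R^{i-1}$. By Smith normal form, its reduction modulo $\tau$ has codimension at most $i-1<q$. For $1\le j\le\nu$, homogenize $K_{i-1}$, reduce it modulo $\tau^j$, and apply Lemma D.2 to the vectors $u\cdot(1,y)$ with $u$ a unit. This shows that, for fixed $y_1,\dots,y_{i-1}$, the condition $\nu_i\ge j$ has codimension at least $kj$ in $y_i$.

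The tuples with prescribed $(\nu_1,\dots,\nu_q)$ therefore have codimension at least $k\sum_i\nu_i$. Adding the two contributions gives $\operatorname{codim}\mathcal I\ge qk\nu$. On the other hand, the part of $\mathcal I$ over $\mathcal G$ has codimension at most $\operatorname{codim}\mathcal G+q(k\nu-t)$. ∎

### D.2 PROOF OF THE THEOREM

**Step 1: removing the regular directions.** Linear parts of rank $r-k$ have codimension $k(c+k)$. This settles the case $k\ge c$, and no germ with $k=0$ lies in $Z_\ell$.

Fix a linear part with $1\le k<c$. After a linear change of the target, $f=(f',f'')$, where $f'$ is a submersion to $\mathbb C^{r-k}$ and $f''$ has entries in $\mathfrak m^2$. Fix $f'$ as well. Its zero set is smooth of dimension $N$, and $J_\ell(f)\cong J_\ell(g)$ for the restriction $g$ of $f''$ to that set.

The map $f''\mapsto g$ is a linear surjection onto the space $\mathcal W=(\mathfrak m^2/\mathfrak m^\ell)^k$ in $N$ variables. By (1), it suffices to prove

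$$\operatorname{codim}\{g\in\mathcal W:\dim J_\ell(g)\ge c\ell\}\ge q\Delta. \tag{3}$$

**Step 2: rescaling.** Suppose that $\dim J_\ell(g)\ge c\ell$. For some $1\le s<\ell$ and some coordinate, say the first, the solutions with $\operatorname{ord}\gamma_1=s=\min_i\operatorname{ord}\gamma_i$ form a set of dimension at least $c\ell$. Thus $N(\ell-s)\ge c\ell$, that is, $k\ell\ge Ns$. Since $N>2k$, the integer $\nu:=\ell-2s$ is positive.

The automorphisms of $R_\ell$ preserve this set of solutions. They act transitively on the elements of order $s$, which form a variety of dimension $\ell-s$. Hence the solutions with $\gamma_1=\tau^s$ have dimension at least $c\ell-(\ell-s)$. Their codimension in $(\tau^sR_\ell)^{N-1}$ is at most

$$N(\ell-s)-c\ell=k\nu-s\Delta.$$

Write $\gamma=\tau^s(1,y)$, let $R=R_\nu$, and define the linear operation

$$(Sg)(y)=\tau^{-2s}g(\tau^s,\tau^sy)\bmod\tau^\nu .$$

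The equation $g(\gamma)=0$ is equivalent to $(Sg)(y)=0$, which involves only $y\bmod\tau^\nu$. So $Sg$ has excess at least $s\Delta$. There are finitely many choices of $s$ and of the coordinate, and we may fix one.

**Step 3: comparison with the moment bound.** Let $\mathcal Q$ be the space of $k$-tuples of complex quadratic forms, and put

$$V=\bigoplus_{j=0}^{\ell-3}x_1^j\mathcal Q\subset\mathcal W.$$

For $Q\in\mathcal Q$ we have $S(x_1^jQ)=\tau^{sj}Q(1,y)\in P^k$. Fix $g_0\in\mathcal W$, and suppose that the constructible set

$$\{v\in V:\ S(g_0+v)\text{ has excess at least }s\Delta\}$$

is nonempty, of codimension $D$. To prove (3), it suffices to show that $D\ge q\Delta$.

Parametrize a smooth piece of this set of codimension $D$ by an immersion $a\mapsto v(a)$. Apply Lemma D.1 to $Sg_0+Sv(a)$. We obtain a point $a_0$ and a holomorphic map $\alpha\mapsto(Sv)(\alpha)$ into the set $\mathcal G$ of Lemma D.3, with $H=Sg_0$ and $t=s\Delta$. The image of its derivative at $a_0$ is the $R$-span $\Lambda$ of $S(T)$, where $T\subset V$ is the tangent space at $v(a_0)$. Therefore

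$$\operatorname{codim}\Lambda\ \ge\ \operatorname{codim}\mathcal G\ \ge\ qs\Delta.$$

Let $T_j\subset\mathcal Q$ consist of the coefficients of $x_1^j$ in those elements of $T$ whose lower coefficients vanish. Then $\sum_j\operatorname{codim}T_j=D$. For $0\le i<\nu$ and $Q\in T_{\lfloor i/s\rfloor}$, the module $\Lambda$ contains an element of the form $\tau^iQ(1,y)+O(\tau^{i+1})$. Hence

$$\operatorname{codim}\Lambda\le\sum_{i=0}^{\nu-1}\operatorname{codim}T_{\lfloor i/s\rfloor}\le sD.$$

The last two displays give $D\ge q\Delta$. ∎

## E PROOF OF PROPOSITION 4.3

Cover $\Omega$ by countably many charts, in each of which $d$ components of $\Phi$ serve as coordinates. Both conclusions are invariant under changes of coordinates. We may therefore assume that $\Phi$ is holomorphic on a complex ball and that $\Phi_j(x)=x_j$ for $j\le d$.

We allow $A$ to be complex. Consider an analytic set of pairs consisting of $A$ and a tuple of points. By the constant rank decomposition, there are two possibilities. Either the points can be chosen as holomorphic functions of $A$ on some open set, or the matrices that occur lie in countably many complex submanifolds of positive codimension. In the second case they meet $\mathbb R^{r\times w}$ in a null set. It therefore suffices to rule out holomorphic choices.

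**Step 1: singularities are isolated.** If a fiber of $A\Phi$ has a non-isolated singularity, it contains $r+1$ critical points $x^{(0)},\dots,x^{(r)}$ at which some coordinate $x_j$ takes distinct values. Suppose that such points depend holomorphically on $A$, and let $y(A)$ be their common image.

Vary column $j$ of $A$ in a direction $v\in\mathbb C^r$. The derivative of $y$ is $Yv$ for some $r\times r$ matrix $Y$. Differentiating $y(A)=A\Phi(x^{(i)}(A))$ gives

$$Yv-x^{(i)}_jv\in\operatorname{im}\big(A\,D\Phi(x^{(i)})\big)\qquad\text{for all }v.$$

This image is a proper subspace, so $x_j^{(i)}$ is an eigenvalue of $Y$. Then $Y$ has $r+1$ distinct eigenvalues, which is impossible.

**Step 2: substituting functions for parameters.** The set $Z_1$ is empty. Fix $\ell\ge2$, and suppose that for some holomorphic function $x(A)$ on an open set, all the germs

$$F(A,h)=A\big(\Phi(x(A)+h)-\Phi(x(A))\big)$$

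lie in $Z_\ell$. Put $e=rw$ and $R=R_\ell$. Lemma D.1 gives a point $A_0$ such that, for every $A$ near $A_0$, the algebraic set

$$\mathcal J=\{(\alpha,\gamma)\in(\tau R)^e\times(\tau R)^d:\ F(A+\alpha,\gamma)=0\}$$

has dimension at least $e(\ell-1)+c\ell$. This set is invariant under $\tau\mapsto\zeta\tau$, so all its components contain the origin.

Take any $u\in(\mathfrak m/\mathfrak m^\ell)^e$. The condition $\alpha=u(\gamma)$ consists of $e(\ell-1)$ scalar equations, all of which hold at the origin. By Krull's theorem, it cuts out a subset of $\mathcal J$ of dimension at least $c\ell$. This means that

$$h\mapsto F(A+u(h),h)\quad\text{lies in }Z_\ell .$$

The same is true after any change of coordinates $h\mapsto h+v(h)$, with $v\in(\mathfrak m/\mathfrak m^\ell)^d$ small.

Put $f=F(A_0,\cdot)$ and differentiate this family of germs in $(A,u,v)$ at $(A_0,0,0)$. The image of the derivative is the $\mathbb C[h]$-submodule $\mathcal N\subset\mathcal V_\ell$ generated by the partial derivatives of $F$ in $A$ and by the vectors $h_j\,\partial_if$. Since the family lies in $Z_\ell$, Theorem 4.2 gives

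$$\dim\mathcal V_\ell/\mathcal N\ \ge\ 2c^2. \tag{4}$$

**Step 3: Mather's argument.** Let $\mathcal E\subset\mathcal V_\ell/\mathcal N$ be the complex span of the $d$ vectors $\partial_if-\partial_if(0)$. The derivative of $F$ at $A_0$ in a direction $\dot A$ is

$$\dot A\big(\Phi(x(A_0)+h)-\Phi(x(A_0))\big)+\big(Df(h)-Df(0)\big)\dot x,$$

where $\dot x$ is the corresponding derivative of $x(A)$. This expression lies in $\mathcal N$. Its first term can be any linear map of $h$, because $\Phi_j(x)=x_j$ for $j\le d$. Hence $\mathcal E$ contains the classes of all linear maps.

Next,

$$h_j\big(\partial_if-\partial_if(0)\big)\equiv-h_j\,\partial_if(0)\pmod{\mathcal N},$$

and the right side is a linear map. So $\mathcal E$ is a submodule. The linear maps generate $\mathcal V_\ell$, and therefore $\mathcal E=\mathcal V_\ell/\mathcal N$. This quotient thus has dimension at most $d<2c^2$, contradicting (4).

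Taking the union of the exceptional null sets over all charts, coordinates and values of $\ell$ completes the proof. ∎

## F PROOF OF THEOREM 5.1

In this appendix, *subanalytic* means globally subanalytic. A *constructible function* is a sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use the following results.

1. The volumes of a subanalytic family of bounded sets form a constructible function (Comte et al., 2000).
2. A constructible function is analytic on the cells of a finite subanalytic partition. If $V(e,z)$ is constructible, the set of $e$ for which $V(e,\cdot)$ is bounded is the zero set of a constructible function (Cluckers & Miller, 2013, Corollaries 2.8 and 3.5).
3. If $V$ is constructible and $V(e,\cdot)$ is bounded for every $e$ in a subanalytic set, then $\sup_z|V(e,z)|$ is bounded above by a constructible function on that set (Buggenhout et al., 2026).
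4. A constructible function of $T$ that tends to $0$ as $T\to\infty$ is $O(T^{-\eta})$ for some $\eta>0$ (Cluckers & Miller, 2011).

**Step 1: compactifying the first layer.** Write $\theta=(\omega,b_1)$, where $\omega$ ranges over a compact box, and put $t=\tanh b_1$. The addition formula gives, coordinatewise,

$$\tanh(W_1h+b_1)=\frac{t+\tanh(W_1h)}{1+t\,\tanh(W_1h)}.$$

Thus $f_\theta(h)=F(\omega,t,h)$, where $F$ is analytic near the compact set on which $t\in[-1,1]^{d_1}$ and $h\in[0,1]^d$. In particular, $F$ is subanalytic on that set. By result 1, the function

$$V(\omega,t;y,\delta)=\delta^{-r}\,\lambda\{h\in[0,1]^d:|F(\omega,t,h)-y|<\delta\}$$

is constructible. By hypothesis, $m(\omega,t):=\sup_{y,\delta}V$ is finite almost everywhere.

**Step 2: a polynomial tail for the local bound.** By result 2, $m$ is finite exactly on the zero set of a constructible function. That function vanishes almost everywhere, and hence on every open cell on which it is analytic. So $m$ is finite on a subanalytic set of full measure.

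Result 3 and the inequality $|\log g|\le g+1/g$ give a subanalytic function $H\ge m$ on this set. The volume of $\{H>T\}$ is constructible in $T$ and tends to $0$. By result 4,

$$\lambda\{(\omega,t):m(\omega,t)>T\}\le CT^{-\eta}\qquad(T\ge1).$$

**Step 3: summing over cubes.** For $x\in\mathbb Z^d$, we have $f_\theta(x+h)=F(\omega,t_x,h)$ with $t_x=\tanh(W_1x+b_1)$. On $\Theta$, the injective map $(\omega,b_1)\mapsto(\omega,t_x)$ has Jacobian determinant at least $C_1^{-1}e^{-C_1|x|}$. Hence

$$\lambda\{\theta\in\Theta:m(\omega,t_x)>Te^{\kappa_0|x|}\}\le CC_1\,T^{-\eta}e^{(C_1-\eta\kappa_0)|x|}.$$

Choose $\kappa_0=(C_1+1)/\eta$ and sum over $x$. Outside a set of measure $O(T^{-\eta})$, we then have $m(\omega,t_x)\le Te^{\kappa_0|x|}$ for every $x\in\mathbb Z^d$.

Put $\kappa=\kappa_0+1$ and $P_X=\sup_xe^{\kappa|x|}p_X(x)$. For every such $\theta$, and all $y$ and $\delta$,

$$\mu\{|f_\theta-y|<\delta\}\le\sum_{x\in\mathbb Z^d}P_X\,e^{\kappa\sqrt d-\kappa|x|}\;Te^{\kappa_0|x|}\,\delta^r\le C_2P_XT\,\delta^r .$$

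Thus $M(\theta)\le C_3P_XT$. Rescaling $T$ and enlarging $C$ gives the theorem. ∎
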